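# Sharp sample error of regularized trigonometric regression with sub-logarithmic oversampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scampicchio, Arcari and Zeilinger bounded the sample error of regularized trigonometric regression assuming only that the outputs have a finite second moment. Under the same assumption, we prove a bound that has the optimal leading constant and stays finite as the regularization vanishes. Earlier guarantees that are uniform in the regularization parameter need order $d\log d$ samples, where $d$ is the effective dimension, and this is unavoidable for general bounded features. We show that order $d\sqrt{\log d\,\log\log d}$ samples suffice for trigonometric features. This holds for every set of frequencies, all kernel weights and every square-integrable regression function.

## I. INTRODUCTION

Ridge regression on finitely many Fourier features is a cheap substitute for kernel methods. Its accuracy depends on the *sample error*, the distance between the estimate $f_z$ and its data-free limit $f_{\mathscr H}$. For uniform inputs and square-integrable outputs, [1, Theorem 1] states that, with confidence $1-\delta$,

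$$\|f_z-f_{\mathscr H}\|_\rho\le \frac{C_{\mathscr K}^3}{\gamma}\sqrt{\frac{B_f^2+B_\sigma^2}{\breve\lambda N\delta}},\tag{1}$$

in the notation of Section II. The regression function need not lie in the hypothesis space. However, (1) diverges as the regularization parameter $\gamma$ or the smallest kernel weight $\breve\lambda$ tends to zero.

Sharper analyses use the effective dimension $d$ [2]. Several retain negative powers of $\gamma$ [3]–[6]. Those that are uniform in $\gamma$ first show that the empirical covariance is comparable to its mean, which takes order $d\log d$ samples [7]–[9]. The logarithm disappears under moment-equivalence or small-ball conditions [10], [11], but for trigonometric features the constants in those conditions can grow with the dimension. It also disappears if the inputs are specially designed [12]; see [13] for a survey.

This paper keeps the estimator, the inputs and the assumption of [1]. Its main contribution is a sample error bound with optimal leading constant, valid from order $d\sqrt{\log d\log\log d}$ samples. In this range the empirical covariance can be ill-conditioned. We show that the estimator tolerates eigenvalues as small as $e^{-cN/d}$, and then use an inequality of Nazarov [14] to exclude smaller ones.

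## II. PROBLEM SET-UP

After rescaling, the inputs lie in $\mathscr X=[-1/2,1/2]$. The pairs $z_t=(x_t,y_t)$, $t=1,\dots,N$, are drawn independently from a distribution $\rho$ on $\mathscr X\times\mathbb R$ with uniform marginal $\rho_{\mathscr X}$. Put $f_\rho(x)=\mathbb E[y|x]$ and $\sigma_\rho^2=\mathbb E(y-f_\rho(x))^2$. We write $\|\cdot\|_\rho$ for the norm of $L^2(\rho_{\mathscr X})$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For a random vector, $\|U\|_2^2=\mathbb E|U|^2$.

**Assumption 1.** $\|f_\rho\|_\rho\le B_f$ and $\sigma_\rho\le B_\sigma$. $\square$

Let $Q$ be any set of $E/2$ positive integers, and let $\varphi_1,\dots,\varphi_E$ be the functions $\sqrt2\sin(2\pi qx)$ and $\sqrt2\cos(2\pi qx)$, $q\in Q$. Weights $\lambda_i>0$ define the kernel $\mathscr K(x,x')=\sum_i\lambda_i\varphi_i(x)\varphi_i(x')$ and its Hilbert space $\mathscr H$. The kernel is *stationary* if the two weights of each frequency agree. Set $C_{\mathscr K}^2=\sup_x\mathscr K(x,x)$ and $\breve\lambda=\min_i\lambda_i$. For $\gamma\ge0$,

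$$f_z\in\arg\min_{f\in\mathscr H}\frac1N\sum_{t=1}^N(y_t-f(x_t))^2+\gamma\|f\|_{\mathscr H}^2,\qquad f_{\mathscr H}=\arg\min_{f\in\mathscr H}\|f-f_\rho\|_\rho^2+\gamma\|f\|^2_{\mathscr H}.$$

Our bounds involve

$$a_i=\frac{\lambda_i}{\lambda_i+\gamma},\quad d=\sum_i a_i,\quad d_2=\sup_x\sum_i a_i^2\varphi_i(x)^2,\quad R^2=\sigma_\rho^2+\|f_\rho-f_{\mathscr H}\|_\rho^2 .$$

We have $d_2\le2\min\{d,d^2\}$, and $d_2=\sum_ia_i^2$ for stationary kernels. Comparing $f_{\mathscr H}$ with the zero function gives $R^2\le B_f^2+B_\sigma^2$.

Let $\psi=(\sqrt{a_i}\varphi_i)_{i\le E}$ and $D=\operatorname{diag}(a_i)$, so that $|\psi|^2\le 2d$. A function $f=\psi^\top\theta$ has $\|f\|_\rho^2=\theta^\top D\theta$ and $\gamma\|f\|_{\mathscr H}^2=\theta^\top(I-D)\theta$. With $\xi_t=(y_t-f_{\mathscr H}(x_t))\psi(x_t)$, define

$$H=I-D+\frac1N\sum_t\psi(x_t)\psi(x_t)^\top,\qquad Z=\frac1N\sum_t(\xi_t-\mathbb E\xi_t).$$

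Then $\mathbb EH=I$. The coefficient vector of $f_{\mathscr H}$ is $\theta_{\mathscr H}=\mathbb E[y\psi(x)]$, so $\mathbb E\xi_t=(I-D)\theta_{\mathscr H}$. When $H$ is invertible, $f_z$ is unique and the normal equations give

$$\|f_z-f_{\mathscr H}\|_\rho=|D^{1/2}H^{-1}Z|.\tag{2}$$

By independence,

$$\|D^{1/2}Z\|_2^2\le d_2R^2/N,\qquad \|Z\|_2^2\le 2dR^2/N.\tag{3}$$

## III. SAMPLE ERROR

The main result is proven in Appendix C.

**Theorem 1.** There is an absolute constant $K$ with the following property. Let Assumption 1 hold, let $\gamma\ge0$ and $\delta\in(0,1)$, and put $\Lambda=\log(3(d+1)/\delta)$. If

$$N\ge K\Big((d+1)\sqrt{\Lambda\log(2\Lambda)}+\Lambda\Big),\tag{4}$$

then, with confidence at least $1-\delta$, the estimate $f_z$ is unique and

$$\|f_z-f_{\mathscr H}\|_\rho\le\frac{R}{\sqrt\delta}\left(\sqrt{\frac{d_2}{N}}+\frac{20\,d}{N}\right).\tag{5}$$
$\square$

The following converse is proven in Appendix D.

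**Proposition 1.** Let the kernel be stationary and let (4) hold. Suppose $0<\eta\le1/4$, $\delta\le\eta/4$ and $N\ge1/\eta$. Then there is a distribution with $f_\rho=0$ and $R=B_\sigma$ for which, with probability greater than $\delta$,

$$\|f_z-f_{\mathscr H}\|_\rho\ge\frac{R}{\sqrt\delta}\left((1-2\eta)\sqrt{\frac{d_2}{N}}-\frac{19\,d}{\sqrt\eta\,N}\right).$$
$\square$

**Remark 1.** Letting $N\to\infty$ and then $\eta\to0$ shows that the constant $1$ in front of $R\sqrt{d_2/(N\delta)}$ cannot be lowered, for any stationary kernel and any $\gamma$.

## IV. CONDITIONING

Theorem 1 combines two results, proven in Appendices A and B. The first shows that $H^{-1}$ can be dropped from (2) even when $H$ is far from the identity.

**Proposition 2.** Let $C=N/(d+1)\ge6000$, and let $\mathcal G$ be the event $H\succeq e^{-C/500}I$. Then

$$\|\mathbf 1_{\mathcal G}(H^{-1}-I)Z\|_2\le19\,dR/N .$$
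$\square$

The second is where the trigonometric structure enters.

**Proposition 3.** There are absolute constants $K_1,c_1>0$ with the following property. Let $\varphi(x)\in\mathbb R^n$ collect the normalized sines and cosines of any $n/2$ distinct positive integer frequencies, and let $S_N=\frac1N\sum_t\varphi(x_t)\varphi(x_t)^\top$. If $r=N/n\ge K_1$, then for every integer $1\le s\le\min\{n/6,\ c_1r/\log r\}$,

$$\mathbb P\big(\lambda_{\min}(S_N)\le e^{-K_1s}\big)\le2n\,e^{-c_1rs}.$$
$\square$

The matrix Chernoff bound [15] gives an exponent of order $r$, however small the eigenvalue threshold is. Proposition 3 reaches order $r^2/\log r$ at a threshold that Proposition 2 still tolerates. This produces the square root in (4).

**Remark 2.** The results also hold on tori of any dimension, with constants independent of that dimension; see the end of Appendix B.

## V. BIAS-VARIANCE TRADE-OFF

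Let $\mathcal A=\|f_{\mathscr H}-f_\rho\|_\rho$ be the approximation error, and put $\Delta=\delta^{-1/2}(\sqrt{d_2/N}+20d/N)$.

**Corollary 1.** Under (4), with confidence at least $1-\delta$,

$$\|f_z-f_\rho\|_\rho\le(1+\Delta)\mathcal A+\Delta\sigma_\rho .$$

If $\gamma=0$, then $d=d_2=E$ and, on the same event,

$$\|f_z-f_\rho\|_\rho^2\le(1+\Delta^2)\min_{f\in\mathscr H}\|f-f_\rho\|_\rho^2+\Delta^2\sigma_\rho^2 .$$
$\square$

These follow from (5) by the triangle inequality and Pythagoras' theorem, respectively. At fixed $\delta$ and as $E\to\infty$, order $E\sqrt{\log E\log\log E}$ samples give $\Delta\to0$. Plain least squares then matches the best approximation of any square-integrable target up to a factor $1+o(1)$ and a vanishing noise term.

## VI. DISCUSSION

### A. Comparison with [1, Theorem 1]

Since $C_{\mathscr K}^2\ge\sum_i\lambda_i\ge\max\{E\breve\lambda,\gamma d\}$, the right side of (1) is at least $d\sqrt{E(B_f^2+B_\sigma^2)/(N\delta)}$. Under (4), the right side of (5) is at most $2R\sqrt{\min\{d,d^2\}/(N\delta)}$. The ratio is at least $\frac12\sqrt{E\max\{1,d\}}$, and it is unbounded as $\gamma\to0$ or $\breve\lambda\to0$.

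Bound (1) has no sample size condition. However, if $d\ge1$ and (4) fails, then $N\delta\le24Kd^2$, so the right side of (1) is at least $\sqrt{E(B_f^2+B_\sigma^2)/(24K)}$.

### B. Comparison with other bounds

The bound in [3, Proposition 20] carries a factor $1+(N\gamma)^{-2}+d/(N\gamma)$. The bound in [4] has no logarithm, but it assumes $f_\rho\in\mathscr H$ and contains powers of $1+C_{\mathscr K}^2/(N\gamma)$. The related analysis in [5] allows misspecification and also needs $\gamma$ of order at least $C_{\mathscr K}^2/N$. In [6] the dependence on $\delta$ is better, under $f_\rho\in\mathscr H$ and a bounded conditional noise moment of order at least three. Proposition 1 excludes such a gain under Assumption 1.

The closest results are [7]–[9]. They need order $d\log(d/\delta)$ samples, with $d=E$ in the unregularized case. Condition (4) replaces this logarithm by essentially its square root.

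### C. On the role of the trigonometric basis

Theorem 1 is false for general bounded orthonormal features. Split $\mathscr X$ into $E+1=2^m$ equal cells, and take the $E$ non-constant Walsh functions, which span the step functions of mean zero. Let $y\equiv1$ and $\gamma=0$, so that $f_{\mathscr H}=0$ and $R=1$.

If $N/E\to\infty$ and $N\le\frac12E\log E$, then with probability tending to one some cell is empty and at least half of the cells are occupied. Every least squares solution then equals $1$ on the occupied cells. Hence $\|f_z-f_{\mathscr H}\|_\rho^2\ge1/2$, although the right side of (5) tends to zero.

## VII. CONCLUSIONS

We determined the leading term of the worst-case sample error under a second moment assumption, and showed that it applies well below $d\log d$ samples. The constant $K$ depends on Nazarov's constant, is large, and has not been optimized. We do not claim that (4) is necessary. In particular, we leave open whether order $d$ samples suffice for (5), at fixed $\delta$, for all frequency sets and all regression functions.

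## APPENDIX

Appendices A and B prove the results of Section IV. Appendices C and D deduce those of Section III.

### A. Proof of Proposition 2

Write $G=H-I=\sum_tG_t$, where $G_t=(\psi(x_t)\psi(x_t)^\top-D)/N$. With $u=2d/N\le2/C$,

$$\mathbb EG_t=0,\qquad\|G_t\|\le u,\qquad\mathbb EG_t^2\preceq(u/N)I.$$

A random vector has *degree at most $m$* if it is a sum of square-integrable terms, each depending on at most $m$ samples. The next proof splits $G$ according to its effect on the degree, as is done for creation and annihilation operators in non-commutative probability; compare [16].

**Lemma 1.** If $U$ has degree at most one, then

$$\|G^kU\|_2\le\|U\|_2\prod_{m=2}^{k+1}\big(2\sqrt{mu}+mu\big).$$

*Proof.* Let $\mathbb E_t$ integrate out $z_t$, and put $P_t=\mathrm{Id}-\mathbb E_t$. These are commuting orthogonal projections. The Hoeffding decomposition gives $\sum_t\|P_tV\|_2^2\le m\|V\|_2^2$ whenever $V$ has degree at most $m$. Since $\mathbb E_tV$ is independent of $G_t$, we also have $\sum_t\|G_t\mathbb E_tV\|_2^2\le u\|V\|_2^2$.

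Now let $U$ have degree at most $m-1$, so that $V=GU$ has degree at most $m$. As $\langle\mathbb E_tV,G_t\mathbb E_tU\rangle=0$ in $L^2$,

$$\|V\|_2^2=\sum_t\Big(\langle G_t\mathbb E_tV,P_tU\rangle+\langle P_tV,G_t\mathbb E_tU\rangle+\langle P_tV,G_tP_tU\rangle\Big).$$

By Cauchy–Schwarz, this is at most $(2\sqrt{mu}+mu)\|U\|_2\|V\|_2$. Induction completes the proof. $\blacksquare$

Take $k=\lfloor C/288\rfloor-1$. For $m\le k+1$ we have $2\sqrt{mu}+mu\le3\sqrt{mu}\le1/4$, so

$$\|GZ\|_2\le3\sqrt{2u}\,\|Z\|_2,\qquad4^{k-1}\|G^kZ\|_2\le3\sqrt{2u}\,\|Z\|_2 .$$

Since $C\ge6000$, on $\mathcal G$ every eigenvalue $g$ of $G$ satisfies $1+g\ge e^{-C/500}\ge2^{1-k}$. Thus $|g/(1+g)|$ is at most $2|g|$ if $g\ge-1/2$, and at most $4^{k-1}|g|^k$ otherwise. On $\mathcal G$, therefore,

$$|(H^{-1}-I)Z|^2\le4|GZ|^2+16^{k-1}|G^kZ|^2 .$$

Taking expectations and using (3), the required norm is at most $3\sqrt{10}\,uR\le19dR/N$. $\blacksquare$

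### B. Proof of Proposition 3

Put $\mu=n\rho_{\mathscr X}$ and $\phi=\varphi/\sqrt n$. For a weight $w:\mathscr X\to[0,1]$, let $\Sigma_w=\int w\,\phi\phi^\top d\mu$. Then $|\phi|\equiv1$ and $\Sigma_w\preceq\Sigma_1=I$. We use three published results.

*Nazarov's inequality* [14]. There is an absolute constant $A\ge1$ such that every linear combination $p$ of $n$ exponentials with integer frequencies satisfies

$$\|p\|_\rho\le e^{An\rho_{\mathscr X}(\Omega)}\|p\mathbf 1_{\mathscr X\setminus\Omega}\|_\rho\quad\text{for all measurable }\Omega\text{ with }\rho_{\mathscr X}(\Omega)\le2/3.\tag{6}$$

*Subadditivity of matrix cumulants* [15, Lemma 3.4]. Independent bounded symmetric random matrices $X_i$ satisfy

$$\mathbb E\operatorname{tr}\exp\sum_iX_i\le\operatorname{tr}\exp\sum_i\log\mathbb Ee^{X_i}.\tag{7}$$

*Poisson calculus* [17, Chapters 4, 18 and 19]. Let $\Pi$ be a Poisson process with intensity $\tau\mu$. For a bounded measurable functional $F$, put $\nabla_xF=F(\Pi+\delta_x)-F(\Pi)$ and $f_j(Y)=\mathbb E\nabla_{y_1}\cdots\nabla_{y_j}F$, where $Y=(y_1,\dots,y_j)\in\mathscr X^j$. The $f_j$ are symmetric, and for measurable $h\ge0$,

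$$\mathbb E|F|^2=\sum_{j\ge0}\frac{\tau^j}{j!}\int|f_j|^2d\mu^j,\qquad\mathbb E\sum_{x\in\Pi}h(x,\Pi)=\tau\int\mathbb Eh(x,\Pi+\delta_x)\,d\mu(x).\tag{8}$$

Moreover, $\partial_\tau\mathbb EF=\int\mathbb E\nabla_xF\,d\mu(x)$. In this subsection the $y_i$ denote points of $\mathscr X$.

Set $\epsilon=e^{-4As}$, $\kappa=r/960$ and $J=\lfloor\kappa s/24\rfloor$. For $K_1$ large and $c_1$ small, the hypotheses on $r$ and $s$ imply

$$\frac{12J}s+8s\log(J+1)\le\kappa,\qquad e^{-\kappa}\le\frac\epsilon2,\qquad2^{J/2}\ge\frac4\epsilon,\qquad\frac J{12}\ge c_1rs.\tag{9}$$

The first step combines the leverage-reducing reweighting of [18] with (6).

**Lemma 2.** If $\mu(\Omega)\le s$, there is a weight $w=w_\Omega$ that vanishes on $\Omega$ and satisfies $\Sigma_w\succeq\epsilon I$ and $w\,\phi^\top\Sigma_w^{-1}\phi\le2$ everywhere.

*Proof.* Start from $w_0=\mathbf 1_{\mathscr X\setminus\Omega}$, and put $h_k=\phi^\top\Sigma_{w_k}^{-1}\phi$ and $w_{k+1}=\min\{w_k,2/h_k\}$. Each $w_k$ is positive off $\Omega$, so $\Sigma_{w_k}$ is invertible, and $1\le h_0\le h_1\le\cdots$.

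On $\Omega_k=\{x\notin\Omega:w_k(x)<1\}$ we have $w_k=2/h_{k-1}$, so $w_kh_k\ge2$. Elsewhere off $\Omega$ we have $w_kh_k\ge1$. Hence

$$n=\int w_kh_k\,d\mu\ge n-\mu(\Omega)+\mu(\Omega_k).$$

So $w_k=1$ outside a set of $\mu$-measure at most $2s\le n/3$, and (6) gives $\Sigma_{w_k}\succeq\epsilon I$. The decreasing limit $w=\lim_kw_k$ has all the stated properties. $\blacksquare$

The next lemma builds weights that suppress the clusters of a tuple $Y$, in a way that survives the deletion of one point. As in the golfing scheme [19], each round uses a fresh block of points. Write $Y^{-i}$ for $Y$ with its $i$-th entry deleted.

**Lemma 3.** There are weights $W_Y$, indexed by tuples of length at most $J$, symmetric in $Y$ and jointly measurable, such that

$$\Sigma_{W_Y}\succeq\frac\epsilon2I,\qquad\sum_iW_{Y^{-i}}(y_i)\,\phi(y_i)\phi(y_i)^\top\preceq60\kappa\,\Sigma_{W_Y}.\tag{10}$$

*Proof.* Give the entries of $Y$ independent labels $\ell_i$, uniform on $\{1,\dots,2s\}$. Expectations in this proof are over the labels. Start from $b_1\equiv0$, and for $m=1,\dots,s$ put

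$$w_m=w_{\{b_m\ge1\}},\qquad v_m=\sqrt{w_m}\,\Sigma_{w_m}^{-1/2}\phi .$$

Let $T_m^{=}$, $T_m^{\ge}$ and $T_m^{\circ}$ be the sums of $v_m(y_i)v_m(y_i)^\top$ over $\ell_i=m$, over $\ell_i\ge m$ and over $\ell_i>s$, respectively. Let $M_m$ be the projector on the top eigenspace of $T_m^=$, divided by its rank, and set

$$b_{m+1}=b_m+v_m^\top M_mv_m .$$

Since $\int v_mv_m^\top d\mu=I$, we have $\int b_m\,d\mu=m-1$, so Lemma 2 applies in every round. The increments of $b_m$ are at most $2$ and vanish where $b_m\ge1$. Thus $b_{s+1}\le3$, and

$$\sum_{m=1}^s\operatorname{tr}(M_mT_m^\ge)\le\sum_ib_{s+1}(y_i)\le3J.\tag{11}$$

Condition on the sets of indices with labels $1,\dots,m-1$. This fixes $v_m$ and $T_m^\ge$. Each remaining index has label $m$ independently, with probability $\pi=1/(2s-m+1)\ge1/(2s)$. For these indices put

$$X_i=\tfrac12(\mathbf 1_{\ell_i=m}-2\pi)\,v_m(y_i)v_m(y_i)^\top .$$

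For $a\in[0,1]$ we have $e^{-2\pi a}(1+\pi(e^a-1))\le1$, so $\mathbb Ee^{X_i}\preceq I$. Apply (7) on the span of the $v_m(y_i)$, which has dimension at most $J$. With Jensen's inequality, this gives

$$\mathbb E\lambda_{\max}(T_m^=-2\pi T_m^\ge)\le2\log(J+1).$$

Under the same conditioning,

$$\pi\|T_m^\ge\|\le\mathbb E\|T_m^=\|=\mathbb E\operatorname{tr}(M_mT_m^=)\le2\pi\,\mathbb E\operatorname{tr}(M_mT_m^\ge)+2\log(J+1).$$

Let $\zeta_m=\|T_m^\circ\|\le\|T_m^\ge\|$. Dividing by $\pi$, removing the conditioning and using (11) and (9), we obtain

$$\frac1s\sum_m\mathbb E\zeta_m\le\frac{6J}s+4s\log(J+1)\le\frac\kappa2 .$$

Now define

$$W_Y=\frac1s\sum_{m=1}^s\mathbb E[\chi(\zeta_m)w_m],\qquad\chi(\zeta)=e^{-\max\{\zeta-\kappa,\,0\}}.$$

Every step of the construction is measurable and symmetric in $Y$. By Markov's inequality, $\frac1s\sum_m\mathbb P(\zeta_m\le\kappa)\ge1/2$. This proves the first part of (10).

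The event $\ell_i>s$ has probability $1/2$ and is independent of the other labels. On it, deleting $y_i$ changes no $w_m$ and lowers each $\zeta_m$ by at most $2$. Hence

$$W_{Y^{-i}}(y_i)\le\frac{2e^2}s\sum_m\mathbb E[\mathbf 1_{\ell_i>s}\,\chi(\zeta_m)\,w_m(y_i)].$$

By the definition of $\zeta_m$, we have $\sum_{\ell_i>s}w_m(y_i)\phi(y_i)\phi(y_i)^\top\preceq\zeta_m\Sigma_{w_m}$. Separating the cases $\zeta\le2\kappa$ and $\zeta>2\kappa$ shows that $\zeta\chi(\zeta)\le2\kappa(\chi(\zeta)+e^{-\kappa})$. The sum in (10) is therefore at most

$$4e^2\kappa\,(\Sigma_{W_Y}+e^{-\kappa}I)\preceq8e^2\kappa\,\Sigma_{W_Y}\preceq60\kappa\,\Sigma_{W_Y}.\qquad\blacksquare$$

Let $S=\sum_{x\in\Pi}\phi(x)\phi(x)^\top$. The next lemma says that a vector on which $S$ is very small must be sensitive to added points.

**Lemma 4.** If $\tau\ge240\kappa$, every bounded measurable $F(\Pi)\in\mathbb R^n$ satisfies

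$$\mathbb E|F|^2\le\frac8{\epsilon\tau}\,\mathbb E[F^\top SF]+\frac{3\tau}J\int\mathbb E|\nabla_xF|^2d\mu(x).$$

*Proof.* Define $\alpha_j$ and $\nu_j$ for all $j\ge0$, and $\omega_j$ for $j\le J$, by

$$\alpha_j=\frac{\tau^j}{j!}\int|f_j|^2d\mu^j,\qquad\omega_j=\frac{\tau^j}{j!}\int f_j(Y)^\top\Sigma_{W_Y}f_j(Y)\,d\mu^j(Y),$$

$$\nu_j=\frac{\tau^j}{j!}\iint\Big(\phi(x)^\top\big(f_j(Y)+f_{j+1}(Y,x)\big)\Big)^2d\mu(x)\,d\mu^j(Y).$$

Apply the first identity of (8) to $F$, to $\nabla_xF$ and to $\phi(x)^\top F(\Pi+\delta_x)$. Together with the second identity, this gives

$$\sum_j\alpha_j=\mathbb E|F|^2,\qquad\sum_jj\alpha_j=\tau\int\mathbb E|\nabla_xF|^2d\mu,\qquad\sum_j\nu_j=\frac1\tau\mathbb E[F^\top SF].$$

Let $j<J$. Using $W_Y\le1$, then symmetrizing in the $j+1$ variables and applying (10),

$$\omega_j\le2\nu_j+\frac{2\tau^j}{j!}\iint W_Y(x)\big(\phi(x)^\top f_{j+1}(Y,x)\big)^2d\mu(x)\,d\mu^j(Y)\le2\nu_j+\frac{120\kappa}\tau\,\omega_{j+1}.$$

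So $\omega_j\le2\nu_j+\omega_{j+1}/2$. Iterating up to $J$ and summing over $j\le J/2$ yields

$$\sum_{j\le J/2}\omega_j\le4\sum_j\nu_j+2^{1-J/2}\omega_J .$$

Since $\frac\epsilon2\alpha_j\le\omega_j\le\alpha_j$, (9) gives $\sum_{j\le J/2}\alpha_j\le\frac8\epsilon\sum_j\nu_j+\alpha_J$. Finally, $\alpha_J+\sum_{j>J/2}\alpha_j\le\frac3J\sum_jj\alpha_j$. $\blacksquare$

*Conclusion of the proof.* The function $\Psi(\tau,\beta)=\mathbb E\operatorname{tr}e^{-\beta S}$, $\beta\ge0$, is smooth and non-increasing in both arguments. Put $S'=S+\phi(x)\phi(x)^\top$. The Golden–Thompson inequality $\operatorname{tr}e^{U+V}\le\operatorname{tr}(e^Ue^V)$ gives

$$\operatorname{tr}(e^{-\beta S/2}e^{-\beta S'/2})\ge\operatorname{tr}e^{-\beta(S+S')/2}\ge\operatorname{tr}e^{-\beta S'}.$$

In the Frobenius norm, it follows that $\|\nabla_xe^{-\beta S/2}\|_F^2\le-\nabla_x\operatorname{tr}e^{-\beta S}$. Sum Lemma 4 over the columns of $e^{-\beta S/2}$. For $r/4\le\tau\le r/2$,

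$$\Psi\le-\frac8{\epsilon\tau}\partial_\beta\Psi-\frac{3\tau}J\partial_\tau\Psi\le-\frac6J\Big(\beta_1\partial_\beta+\frac r4\partial_\tau\Big)\Psi,\qquad\beta_1=\frac{16J}{3\epsilon r}.$$

Integrate along the segment from $(r/4,0)$, where $\Psi=n$, to $(r/2,\beta_1)$. This gives $\Psi(r/2,\beta_1)\le ne^{-J/6}$. By Markov's inequality, at $\tau=r/2$,

$$\mathbb P\big(\lambda_{\min}(S)\le\epsilon r/64\big)\le ne^{-J/12}.$$

Realize $\Pi$ as the first $N'$ terms of the sequence $x_1,x_2,\dots$, where $N'$ is an independent Poisson variable with mean $N/2$. With probability at least $1/2$ we have $N'\le N$, and then $S\preceq rS_N$. By independence,

$$\mathbb P\big(\lambda_{\min}(S_N)\le\epsilon/64\big)\le2ne^{-J/12}.$$

By (9), this proves the proposition once $K_1\ge4A+\log64$. $\blacksquare$

*Proof of Remark 2.* Only (6) involves the dimension of the torus. Choose an integer vector $v$ whose inner products with the $n$ frequencies are distinct. On each closed line $h\mapsto x+hv$, $h\in[0,1]$, the function $p$ has at most $n$ terms and the same $L^2$ norm. For at least half of the $x$, the line meets $\Omega$ in measure at most $2\rho_{\mathscr X}(\Omega)$. So (6) holds with the factor $\sqrt2e^{2An\rho_{\mathscr X}(\Omega)}$ whenever $\rho_{\mathscr X}(\Omega)\le1/3$. The proof above then applies with $\epsilon=e^{-9As}$. $\blacksquare$

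### C. Proof of Theorem 1

By (4), the ratio $C=N/(d+1)$ exceeds any given absolute constant once $K$ is large. We first show that

$$\mathbb P(\mathcal G^c)\le\delta/N.\tag{12}$$

*Features with large weight.* At most $2d$ indices have $a_i\ge1/2$. Enlarge their set of frequencies arbitrarily to one of size $n/2$, where $n=2\lceil2(d+1)\rceil$. Then $6\le n\le6(d+1)$ and $C/6\le r\le C/4$. Apply Proposition 3 with $s=\lfloor\min\{n/6,c_1r/\log r\}\rfloor\ge1$, and put $\Gamma=\min\{N,C^2/\log C\}$. For an absolute constant $c\in(0,1]$, we get $S_N\succeq e^{-K_1s}I$ except with probability $2ne^{-c\Gamma}$.

*Largest eigenvalue.* Apply Lemma 1 to the columns of $G$, with $k=\lceil C^2\rceil$. Each factor in the product is at most $5C$, and $\mathbb E\|G\|_F^2\le2d^2/N\le d$. Thus $\mathbb E\|G\|^{2k+2}\le d(5C)^{2k}$, and

$$\mathbb P(\|H\|>15C)\le\mathbb P(\|G\|>14C)\le de^{-2C^2}.$$

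*Smallest eigenvalue.* Suppose both bounds hold. Split any $\theta$ as $\theta_0+\theta_1$, where $\theta_0$ keeps the coordinates with $a_i\ge1/2$. Put $h=\theta^\top H\theta$, and let $\|\cdot\|_N$ be the empirical $L^2$ norm. Then

$$|\theta_1|^2\le2\theta^\top(I-D)\theta\le2h,\qquad\|\psi^\top\theta\|_N^2\le h,\qquad\|\psi^\top\theta_1\|_N^2\le2\|H\|h.$$

Consequently,

$$|\theta_0|^2\le2\|\psi^\top\theta_0\|_\rho^2\le2e^{K_1s}\|\psi^\top\theta_0\|_N^2\le e^{K_1s}(4+8\|H\|)h .$$

So $\lambda_{\min}(H)\ge e^{-K_1s}/(6+120C)$. As $s=O(C/\log C)$, this is at least $e^{-C/500}$ for large $C$. Hence $\mathbb P(\mathcal G^c)\le13(d+1)e^{-c\Gamma}$.

For (12) it now suffices that $c\Gamma\ge2\Lambda+\log(2C)$. We have $\Gamma\ge C$. Since $C^2/\log C$ increases with $C$, condition (4) also gives

$$\Gamma\ge\Lambda\min\Big\{K,\frac{K^2}{1+2\log K}\Big\}.$$

This proves (12) for large $K$.

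*Error bound.* Put $b=\sqrt{d_2/N}+19d/N$. By (2), (3), $D\preceq I$ and Proposition 2,

$$\mathbb E\big[\mathbf 1_{\mathcal G}\|f_z-f_{\mathscr H}\|_\rho^2\big]\le R^2b^2 .$$

Use Markov's inequality and (12). Except with probability $\delta/N+\delta(1+1/N)^{-2}\le\delta$, the event $\mathcal G$ holds and the error is at most $(1+1/N)Rb/\sqrt\delta$. Since $d_2\le2d^2$ and $N\ge6000$, we have $b\le d$, and (5) follows. $\blacksquare$

### D. Proof of Proposition 1

Let $\pi=(1+4\eta)\delta/N$. Take $y$ independent of $x$, equal to $\pm B_\sigma/\sqrt\pi$ with probability $\pi/2$ each, and equal to zero otherwise. Then $f_\rho=f_{\mathscr H}=0$ and $R=B_\sigma$.

Exactly one output is non-zero with probability at least $N\pi(1-N\pi)\ge(1+3\eta)\delta$. By stationarity, $\psi^\top D\psi\equiv d_2$, so on this event

$$|D^{1/2}Z|=R\sqrt{\frac{d_2}{(1+4\eta)N\delta}}\ge(1-2\eta)R\sqrt{\frac{d_2}{N\delta}} .$$

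By (12), Proposition 2 and Markov's inequality, except with probability $\delta/N+\eta\delta\le2\eta\delta$, the event $\mathcal G$ holds and

$$|(H^{-1}-I)Z|\le\frac{19\,dR}{N\sqrt{\eta\delta}} .$$

Both displays hold together with probability at least $(1+\eta)\delta$, and (2) gives the claim. $\blacksquare$
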